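\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\dfn}[1]{\emph{\bfseries #1}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\AX}{\mathsf{AX}_H}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Common Knowledge in Connected Interaction Structures Is Axiomatizable Exactly When It Is Attainable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Players with private facts and perfect recall broadcast synchronously to the hyperarcs of a connected hypergraph, without a global clock. We ask which formulas about their facts, knowledge and common knowledge hold under every protocol. The answer depends only on the groups whose common knowledge the language can mention. If each lies within a hyperarc, so that it can attain common knowledge, then validity is decidable. The language of all such groups has a complete axiomatization, in which the one principle specific to the hypergraph is that common knowledge distributes over disjunction across a cut. If some group lies within no hyperarc, then validity is $\Pi^1_1$-complete, and there is no recursive axiomatization even for finite protocols. No temporal operators are involved.
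\end{abstract}

\section{Introduction}\label{sec:intro}

In an \dfn{interaction structure}, as introduced by \citet{AWZ}, each player starts with some private facts and can broadcast to those hyperarcs of a hypergraph that contain him. Apt, Witzel and Zvesper asked when common knowledge can be attained, when it distributes over disjunction, and what difference it makes that the hypergraph is known. They studied these questions for two protocols, in which players tell or forward atomic facts. Behind them lies a more general question: \emph{what follows about knowledge from the hypergraph alone, whatever the players say to each other?} We answer it for connected hypergraphs and players with perfect recall. We keep their epistemic language, whose atoms are the initial facts, and call a formula valid if it holds under every protocol.

For example, take three players in a line, with hyperarcs $\{a,c\}$ and $\{c,b\}$. Let $p$ be a fact of $a$ and $q$ a fact of $b$. If $c$ knows $p\vee q$, then he knows $p$ or he knows $q$, since everything that passes between $a$ and $b$ passes through him. We shall see that laws of this kind account for everything that the line imposes on individual knowledge and on the common knowledge of $\{a,c\}$ and $\{c,b\}$. The resulting logic is decidable. The group $\{a,b\}$, on the other hand, never attains common knowledge of a fact, so its common knowledge operator looks harmless. Yet adding this operator makes the set of valid formulas $\Pi^1_1$-complete. If we then also add the hyperarc $\{a,b,c\}$, the logic becomes decidable again.

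Our main result is that every connected hypergraph behaves in this way. Consider a language with all individual knowledge operators and the common knowledge operators of some chosen groups.
\begin{quote}
\emph{If every chosen group is contained in a hyperarc, then validity is decidable. Otherwise it is $\Pi^1_1$-complete, and so has no recursive axiomatization.}
\end{quote}
For the language of all groups contained in hyperarcs we give a complete axiom system. It adds a single scheme, distribution over disjunction across a cut, to the usual axioms for common knowledge and private facts. So two of the phenomena isolated by \citet{AWZ} govern the whole logic. Attainability determines whether an axiomatization exists, and distribution supplies it when it does.

\medskip
In Section~\ref{sec:defs} we define protocols and state the result precisely. Section~\ref{sec:covered} treats groups contained in hyperarcs. There we also determine when common knowledge distributes over a disjunction of two players' facts, and when the hypergraph has no effect on the laws of individual knowledge. Section~\ref{sec:uncovered} treats the remaining groups. We compare our results with earlier work in Section~\ref{sec:conclusions} and list some open directions in Section~\ref{sec:extensions}.

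\section{Preliminaries}\label{sec:defs}

Fix a finite set $N$ of at least two players and a \dfn{hypergraph} $H$, that is, a set of non-empty subsets of $N$, called \dfn{hyperarcs}. A \dfn{cut} is a non-empty proper subset $X$ of $N$. A hyperarc \dfn{crosses} $X$ if it meets both $X$ and $N\setminus X$. We assume throughout that $H$ is \dfn{connected}: every cut is crossed by some hyperarc.

A \dfn{path} is a sequence $i_0,A_1,i_1,\dots,A_L,i_L$ with $i_{l-1},i_l\in A_l\in H$. A \dfn{tour} of a set of hyperarcs is a path with $i_L=i_0$ that uses exactly these hyperarcs and visits all their members. A tour exists, starting at any prescribed member, whenever the intersection graph of these hyperarcs is connected. In particular $H$ has a tour.

Each player has his own countably infinite stock of \dfn{facts}. A \dfn{message} is a triple $(i,A,m)$, where $i\in A\in H$ and $m\in\NN$. Here $i$ is the sender, the members of $A$ receive it simultaneously, and $m$ codes an arbitrary finite content. For a finite sequence $M$ of messages, $M_i$ is the subsequence of those whose hyperarc contains $i$.

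A \dfn{protocol} specifies for each player $i$ a finite set $\At_i$ of his facts and a function $P_i$. This function maps each pair consisting of a subset of $\At_i$ and a finite sequence of messages to a set of messages with sender $i$, those that $i$ is then permitted to send. For a \dfn{valuation} $V\subseteq\bigcup_i\At_i$ let $V_i=V\cap\At_i$. A \dfn{state} is a pair $(V,M)$ such that each message in $M$, say with sender $i$, belongs to $P_i(V_i,M'_i)$, where $M'$ is the part of $M$ preceding it. The \dfn{view} of $i$ in this state is $(V_i,M_i)$. A protocol is \dfn{finite} if it has finitely many states.

Telling and forwarding give two examples of protocols. One difference from \citet{AWZ} is that our players remember the order of the messages they receive. The following is immediate from the definition.

\begin{fact}\label{fact:basic}
Every valuation forms a state with the empty sequence. If $(V,M)$ is a state and $M'$ is an initial segment of $M$, then $(V,M')$ is a state, called a \dfn{prefix} of $(V,M)$. A pair $(V,M)$ is a state if, for each $i$, the pair $(V_i,M_i)$ is the view of $i$ in some state.
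\end{fact}

For states $s,s'$ of a protocol we write $s\sim_i s'$ if $i$ has the same view in both. For a \dfn{group}, that is, a non-empty $G\subseteq N$, let $\sim_G$ be the transitive closure of $\bigcup_{i\in G}\sim_i$. Given a set $\GG$ of groups that contains all singletons, the language $\Lang(\GG)$ is defined by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid C_G\varphi\qquad(G\in\GG),
\]
where $p$ ranges over facts. We write $K_i$ for $C_{\{i\}}$ and $\hat K_i$ for $\neg K_i\neg$. A fact $p$ holds at $(V,M)$ if $p\in V$, and $C_G\varphi$ holds at $s$ if $\varphi$ holds at all states $s'\sim_G s$ of the protocol.

A formula is \dfn{valid} if it holds at all states of all protocols whose facts include those of the formula. It is \dfn{finitely valid} if this is so for finite protocols. \dfn{Satisfiable} and \dfn{finitely satisfiable} are the dual notions.

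Call a group \dfn{covered} if it is included in a hyperarc. Singletons are covered, since $H$ is connected. The next lemma is the familiar link between common knowledge and simultaneous events \citep{CM,HM,AWZ}.

\begin{lemma}\label{lem:universal}
If $G$ is not covered, then any two states of a protocol are $\sim_G$-related. Hence $C_Gp$ is satisfiable for some fact $p$ iff $G$ is covered.
\end{lemma}
\begin{proof}
Let $G$ be uncovered, so $|G|\ge2$. Deleting the last message of a state goes unnoticed by some member of $G$. So does changing one fact in a state without messages. This proves the first claim, which makes $C_Gp$ unsatisfiable. If $G\subseteq A\in H$, let a member of $G$ be permitted to send a message to $A$ only when his fact $p$ is true. After that message $C_Gp$ holds.
\end{proof}

We can now state our result.

\begin{theorem}\label{thm:main}
Let $H$ be a fixed connected hypergraph and $\GG$ a set of groups containing all singletons.
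\begin{enumerate}[(i)]
\item If every group in $\GG$ is covered, then validity and finite validity coincide on $\Lang(\GG)$ and are decidable in doubly exponential time.
\item Otherwise, validity for $\Lang(\GG)$ is $\Pi^1_1$-complete and finite validity is $\Pi^0_1$-complete. So neither is recursively enumerable.
\end{enumerate}
In particular, the logic with operators for all groups is recursively axiomatizable iff $N\in H$.
\end{theorem}

The two parts are proved as Theorems~\ref{thm:complete} and~\ref{thm:hard}.

\section{Covered groups}\label{sec:covered}

In this section we use the language $\Lang_H$ that has an operator $C_G$ for every covered group $G$.

For a cut $X$, let $\Mon(X)$ be the intersection of all hyperarcs that cross $X$. Its members, the \dfn{monitors} of $X$, receive every message that passes between the two sides. We call $X$ \dfn{monitored} if $\Mon(X)\ne\emptyset$. In that case $\Mon(X)$ is a covered group.

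\begin{lemma}\label{lem:splice}
Let $X$ be a cut and $G\subseteq\Mon(X)$ a group. Suppose that in a given protocol the truth of $\alpha$ depends only on the views of the players in $X$, and that of $\beta$ only on the views of the others. Then $C_G(\alpha\vee\beta)\to C_G\alpha\vee C_G\beta$ holds at every state.
\end{lemma}
\begin{proof}
Suppose that $s'\sim_G s\sim_G s''$, where $s'\nvDash\alpha$ and $s''\nvDash\beta$. Each member of $G$ receives all messages crossing $X$, so $s'$ and $s''$ have the same subsequence of such messages. This subsequence splits the other messages of each state into corresponding blocks.

Keep the crossing messages. For each block, insert first the messages of $s'$ whose hyperarc lies inside $X$, and then those of $s''$ whose hyperarc lies outside $X$. Take the facts of $X$ from $s'$ and the other facts from $s''$. In the resulting pair $t$ the players in $X$ have their views from $s'$ and the others their views from $s''$. So $t$ is a state by Fact~\ref{fact:basic}, and $t\nvDash\alpha\vee\beta$. Any member of $G$ links $t$ to $s'$ or to $s''$, so $t\sim_G s$.
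\end{proof}

The system $\AX$ has the rules of modus ponens and necessitation for each $C_G$, and the following axioms:
\begin{enumerate}[({A}1)]
\item propositional tautologies and the S5 axioms for each $C_G$;
\item $C_G\varphi\to C_{G'}\varphi$ for $G'\subseteq G$;
\item $C_G(\varphi\to\bigwedge_{i\in G}K_i\varphi)\to(\varphi\to C_G\varphi)$;
\item $p\to K_ip$ and $\neg p\to K_i\neg p$ for each fact $p$ of $i$;
\item $C_G(\alpha\vee\beta)\to C_G\alpha\vee C_G\beta$, where $X$ is a monitored cut, $G=\Mon(X)$,
\[
\alpha=\bigvee_{i\in X}K_i\varphi_i\quad\text{and}\quad\beta=\bigvee_{i\notin X}K_i\varphi_i .
\]
\end{enumerate}
Axiom (A5) is valid by Lemma~\ref{lem:splice}, and the rest of the system is clearly sound. To prove completeness we pass from a consistent formula to a finite set of types, from the types to local constraints on values carried by the hyperarcs, and from these constraints to a protocol.

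Fix $\varphi\in\Lang_H$ and let $\Sigma$ be its set of subformulas. Let $\Sigma_i$ consist of the facts of $i$ in $\Sigma$ and the formulas $C_G\chi\in\Sigma$ with $i\in G$. An \dfn{atom} is a set $\sigma\subseteq\Sigma$ that respects the Boolean connectives and contains $\chi$ whenever it contains $C_G\chi$. We write $\sigma_i=\sigma\cap\Sigma_i$. Note that the sets $\sigma_i$ together determine $\sigma$.

A \dfn{type} $\tau=(\sigma,(S_G)_G)$ consists of an atom $\sigma$ and a set $S_G$ of atoms for each covered group $G$. Intuitively, $S_G$ lists the atoms that $G$ does not commonly exclude. We write $\tau\approx_i\tau'$ if $\sigma_i=\sigma'_i$ and $S_G=S'_G$ for all covered $G\ni i$. A \dfn{quasi-model} is a set $Q$ of types such that each $\tau=(\sigma,(S_G)_G)$ in $Q$ satisfies two conditions.
\begin{enumerate}[(Q1)]
\item If $C_G\chi\in\Sigma\setminus\sigma$, then a finite chain in $Q$ of steps $\approx_i$ with $i\in G$ leads from $\tau$ to a type whose atom does not contain $\chi$.
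\item Let $X_1,\dots,X_m$, where $m\ge0$, be pairwise disjoint monitored cuts. Put $G_l=\Mon(X_l)$ and $Y=N\setminus\bigcup_lX_l$, and let $\sigma^l\in S_{G_l}$. Then there is an atom $\sigma^*$ with
\[
\sigma^*_i=\sigma^l_i\ \text{ for }i\in X_l,\qquad \sigma^*_i=\sigma_i\ \text{ for }i\in Y,
\]
and $\sigma^*\in S_G$ for every covered $G$ that meets $Y$ or includes some $G_l$.
\end{enumerate}

\begin{lemma}\label{lem:quasi}
If $\varphi$ is $\AX$-consistent, then it belongs to the atom of a type in some quasi-model.
\end{lemma}
\begin{proof}
Let $u,v,w$ range over maximal consistent sets, and write $u\equiv_Gv$ if $u$ and $v$ contain the same formulas $C_G\chi$. By (A1), $C_G\chi\in u$ iff $\chi\in v$ for all $v\equiv_Gu$. By (A1) and (A2), $\equiv_{G'}$ is included in $\equiv_G$ when $G'\subseteq G$. Define the type of $u$ by
\[
\sigma=u\cap\Sigma,\qquad S_G=\{v\cap\Sigma\mid v\equiv_Gu\}.
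\]
Using (A4) we see that $\equiv_i$-related sets have $\approx_i$-related types. It suffices to show that the set $Q$ of all these types is a quasi-model.

\smallskip\noindent
(Q1): Each type is described by a formula, which gives the atom and says, for each $G$ and each atom, whether $G$ commonly excludes it. Let $\theta$ be the disjunction of the descriptions of the types reachable from $\tau$ by chains as in (Q1). If $\theta\in u$ and $u\equiv_iv$ with $i\in G$, then $\theta\in v$. So $\theta\to K_i\theta$ is derivable for $i\in G$, and by (A3) so is $\theta\to C_G\theta$. If all reachable types had $\chi$ in their atoms, then $\theta\to\chi$, and hence $\theta\to C_G\chi$, would be derivable. This would give $C_G\chi\in\sigma$.

\smallskip\noindent
(Q2): We first show the following, for a monitored cut $X$ and $G=\Mon(X)$.
\begin{quote}
$(*)$ If $u\equiv_Gv$, then there is $w\equiv_Gu$ with $w\equiv_iv$ for $i\in X$ and $w\equiv_iu$ for $i\notin X$.
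\end{quote}
Take the formulas $K_i\chi$ in $v$ for $i\in X$, and those in $u$ for $i\notin X$. Suppose they are inconsistent. Taking conjunctions, we find among them one formula $K_i\chi_i$ for each $i$ such that $\bigvee_i\neg K_i\chi_i$ is derivable. Then so is $C_G\bigvee_iK_i\neg K_i\chi_i$. By (A5), $u$ contains $C_G\bigvee_{i\in X}K_i\neg K_i\chi_i$ or $C_G\bigvee_{i\notin X}K_i\neg K_i\chi_i$. The first contradicts the consistency of $v$, the second that of $u$. So these formulas extend to a maximal consistent set $w$, which by (A1) stands in the required relations $\equiv_i$. Any member of $G$ then shows that $w\equiv_Gu$.

Now let $\tau$ be the type of $u$, and choose $v^l\equiv_{G_l}u$ with $v^l\cap\Sigma=\sigma^l$. We construct $w^0=u,w^1,\dots,w^m$ such that $w^l\equiv_{G_k}u$ for all $k$. Given $w^{l-1}$, we have $w^{l-1}\equiv_{G_l}v^l$. Apply $(*)$ to $X_l$, $w^{l-1}$ and $v^l$ to obtain $w^l\equiv_{G_l}w^{l-1}$. We must check that $w^l\equiv_{G_k}w^{l-1}$ for $k\ne l$.

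This is clear if $G_k$ has a member outside $X_l$. Otherwise $G_k\subseteq X_l$. Then every hyperarc crossing $X_k$ meets both $X_l$ and the disjoint set $X_k$, so it crosses $X_l$. Hence $G_l\subseteq G_k$, and the claim follows again.

Finally, $w^m\equiv_iv^l$ for $i\in X_l$, and $w^m\equiv_iu$ for $i\in Y$, and $w^m\equiv_{G_l}u$ for all $l$. So $\sigma^*=w^m\cap\Sigma$ is as required.
\end{proof}

Next we unfold a quasi-model $Q$ into a tree, starting from a type $\tau_0\in Q$. Let $F$ be the free group on the finitely many symbols $(i,\pi)$, where $i\in N$ and $\pi$ is a permutation of $Q$ with $\pi(\tau)\approx_i\tau$ for all $\tau$. It acts on $Q$ from the right, with $(i,\pi)$ acting as $\pi$. For $g\in F$ let $\tau(g)=\tau_0\cdot g$, with components $\sigma(g)$ and $S_G(g)$.

The Cayley graph of $F$ is a tree. Label the edge between $g$ and $g(i,\pi)$ by $i$. The ends of an edge labelled $i$ have $\approx_i$-related types. Conversely, every type in $Q$ that is $\approx_i$-related to $\tau(g)$ occurs across such an edge from $g$, because $\pi$ may be a transposition.

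For $A\in H$ let $F_A$ be the subgroup generated by the symbols $(i,\pi)$ with $i\in A$. Then $gF_A=g'F_A$ iff all labels on the tree path from $g$ to $g'$ belong to $A$. We think of $gF_A$ as the value carried by $A$ at the node $g$. The next lemma is the heart of the completeness proof. It says that players who agree on these values have jointly coherent knowledge, even if they believe themselves to be at different nodes.

\begin{lemma}\label{lem:tree}
Let $(g_i)_{i\in N}$ satisfy $g_iF_A=g_jF_A$ whenever $i,j\in A\in H$. Then there is an atom $\sigma^*$ with $\sigma^*_i=\sigma(g_i)_i$ for all $i$.
\end{lemma}
\begin{proof}
Take the smallest subtree containing all $g_i$, and root it at one of them. For a node $g$ of this subtree, let $X_g$ be the set of players $i$ such that $g_i$ is $g$ or lies below $g$.

If $g$ is not the root, then $X_g$ is a cut. A hyperarc crossing $X_g$ contains players $i,j$ such that the path from $g_i$ to $g_j$ uses the edge above $g$. So it contains the label of that edge. Thus this label belongs to $G_g:=\Mon(X_g)$. Consequently $X_g$ is monitored, and the set $S_{G_g}$ is the same at $g$ and at its parent.

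Working up from the leaves, we find atoms $\sigma^g$ such that
\[
\sigma^g_i=\sigma(g_i)_i\ \text{ for }i\in X_g,\qquad\text{and}\qquad\sigma^g\in S_{G_g}(g)\ \text{ unless $g$ is the root}.
\]
For each child $h$ of $g$ we have $\sigma^h\in S_{G_h}(h)=S_{G_h}(g)$. Apply (Q2) to $\tau(g)$, the cuts $X_h$ and the atoms $\sigma^h$, and call the result $\sigma^g$. The first requirement holds, since the players with $g_i=g$ lie in $Y=N\setminus\bigcup_hX_h$.

The second holds if $G_g$ meets $Y$. Otherwise, take $i\in G_g$ and a child $h$ with $i\in X_h$. Every hyperarc crossing $X_g$ contains $i$ and a player outside $X_g\supseteq X_h$, so it crosses $X_h$. Hence $G_h\subseteq G_g$, and (Q2) again gives $\sigma^g\in S_{G_g}(g)$. The atom found at the root proves the lemma.
\end{proof}

To make the set of values finite we use a theorem of \citet[Section~3]{HL}; see also \citet[Section~3.1]{EG}.

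\begin{theorem}[Herwig and Lascar]\label{thm:HL}
Let $F_1,\dots,F_n$ be finitely generated subgroups of a finitely generated free group $F$. Consider a finite system of equations of the forms $xF_l=yF_l$ and $xF_l=hF_l$, where $x,y$ are unknowns and $h\in F$. If it has no solution in $F$, then there are subgroups $F'_l\supseteq F_l$ of finite index in $F$ such that it still has no solution when each $F_l$ is replaced by $F'_l$.
\end{theorem}

A \dfn{local system} consists of finite sets $\At_i$ of facts, a finite non-empty set $D_A$ for each $A\in H$, and for each player $i$ a set $R_i$ of pairs $(V_i,(x_A)_{A\ni i})$ with $V_i\subseteq\At_i$ and $x_A\in D_A$. A \dfn{solution} is a pair $(V,(x_A)_{A\in H})$ whose restriction to each player $i$ lies in $R_i$. Two solutions are $\sim_i$-related if their restrictions to $i$ agree. Formulas are evaluated at solutions in the same way as at states.

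\begin{lemma}\label{lem:local}
If $\varphi$ belongs to the atom of a type $\tau_0$ in a quasi-model $Q$, then it holds at a solution of a local system.
\end{lemma}
\begin{proof}
Let $F_0$ be the kernel of the action of $F$ on $Q$. It has finite index, so it is finitely generated, and $\tau(g)$ depends only on $gF_0$. Call a tuple of cosets $(h_iF_0)_{i\in N}$ bad if no atom $\sigma^*$ has $\sigma^*_i=\sigma(h_i)_i$ for all $i$. By Lemma~\ref{lem:tree}, for each bad tuple the system
\[
g_iF_0=h_iF_0\quad(i\in N),\qquad g_iF_A=g_jF_A\quad(i,j\in A\in H)
\]
in the unknowns $g_i$ has no solution. Apply Theorem~\ref{thm:HL} to each of these finitely many systems, and for each $A$ intersect the resulting subgroups. We obtain subgroups $F'_A\supseteq F_A$ of finite index such that Lemma~\ref{lem:tree} holds with $F'_A$ in place of $F_A$.

Let $D_A$ be the set of cosets $gF'_A$. Let $\At_i$ consist of the facts in $\Sigma_i$ and one new fact of $i$ for each other formula in $\Sigma_i$. We can then identify subsets of $\At_i$ with subsets of $\Sigma_i$. For $g\in F$ define $s(g)$ by $V_i=\sigma(g)_i$ and $x_A=gF'_A$. Let $R_i$ be the set of restrictions to $i$ of all the $s(g)$. Each $s(g)$ is a solution, and $s(g)\sim_is(g')$ if $g$ and $g'$ are joined by an edge labelled $i$.

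Given any solution $s$, choose $g_i$ with $s\sim_is(g_i)$. Then $g_iF'_A=g_jF'_A$ for $i,j\in A$. So there is a unique atom $\sigma^s$ with $\sigma^s_i=V_i$ for all $i$, where $V$ is the valuation of $s$. In particular $\sigma^{s(g)}=\sigma(g)$.

We show by induction that a formula of $\Sigma$ holds at $s$ iff it belongs to $\sigma^s$. Only formulas $C_G\chi$ need an argument. Such a formula lies in $\Sigma_i$ for every $i\in G$, so its membership in $\sigma^s$ is constant on each $\sim_G$-class. If it belongs to $\sigma^s$, then $\chi\in\sigma^{s'}$ for all $s'\sim_Gs$, so $s\vDash C_G\chi$. If not, take $i\in G$. Then $C_G\chi\notin\sigma(g_i)$. The chain given by (Q1) lifts to a walk in the tree, with labels in $G$, from $g_i$ to a node $g'$ with $\chi\notin\sigma(g')$. So $s\sim_Gs(g')$ and $s(g')\nvDash\chi$.

It follows that $\varphi$ holds at $s(1)$, where $1$ is the identity of $F$.
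\end{proof}

A protocol cannot simply impose the constraints $R_i$, since a player cannot refuse a message. The players can, however, check the constraints afterwards and exchange acknowledgements. For covered groups finitely many acknowledgements suffice.

\begin{lemma}\label{lem:realize}
If $\varphi\in\Lang_H$ holds at a solution of a local system, then it is finitely satisfiable.
\end{lemma}
\begin{proof}
Let $\delta$ be the nesting depth of the operators $C_G$ in $\varphi$, and fix a tour $i_0,A_1,\dots,A_L,i_L$ of $H$. The protocol has $\delta+2$ rounds. In each round $i_{l-1}$ sends a message to $A_l$, for $l=1,\dots,L$. Every message carries its serial number. Message $t+1$ may be sent only when the last message in its sender's view has number $t$, or, for $t=0$, when he has seen no message. So the messages of any state are numbered $1,\dots,t$ for some $t\ge0$.

The first message to each hyperarc $A$ also carries an arbitrary value $x_A\in D_A$. From the second round on, player $i$ may send only if $(V_i,(x_A)_{A\ni i})\in R_i$.

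Every player sends in every round. So the states with at least $2L$ messages correspond exactly to the pairs $(s,t)$, where $s$ is a solution and $2L\le t\le(\delta+2)L$. Moreover, $(s,t)\sim_i(s',t')$ implies $s\sim_is'$, and $s\sim_is'$ implies $(s,t)\sim_i(s',t)$.

We claim that for $\chi$ of depth at most $k\le\delta$ and $t\ge(k+2)L$,
\[
(s,t)\vDash\chi\quad\text{iff}\quad s\vDash\chi .
\]
Consider the inductive step for $\chi=C_G\psi$, where $k\ge1$, and take $A\in H$ with $G\subseteq A$. All states in the $\sim_G$-class of $(s,t)$ have the same messages to $A$, including one from round $k+2$. So they all have the form $(s',t')$ with $t'\ge(k+1)L$, and therefore $s'\sim_Gs$. Conversely, the class contains $(s',t)$ for every $s'\sim_Gs$. The induction hypothesis for $\psi$ now gives the claim. The lemma is the case $k=\delta$.
\end{proof}

\begin{theorem}\label{thm:complete}
For connected $H$ and any formula of $\Lang_H$, the following are equivalent:
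\begin{enumerate}[(i)]
\item it is derivable in $\AX$,
\item it is valid,
\item it is finitely valid.
\end{enumerate}
For fixed $H$ these conditions are decidable in doubly exponential time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:quasi}, a consistent formula occurs in a quasi-model. By Lemmas~\ref{lem:local} and~\ref{lem:realize}, a formula occurring in a quasi-model is finitely satisfiable. It is then satisfiable, and so consistent by soundness. Hence these four properties coincide. Applying this to the negation of a formula gives the equivalence.

For a formula of length $n$ there are $2^{2^{O(n)}}$ types. Discard those that violate (Q2), and then repeatedly discard those that violate (Q1) relative to the remaining set. No member of a quasi-model is ever discarded, so we end with the largest quasi-model. This takes time polynomial in the number of types.
\end{proof}

We can now answer, for arbitrary protocols, versions of two questions that \citet{AWZ} considered for telling and forwarding. The first concerns distribution.

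\begin{corollary}\label{cor:dist}
Let $G$ be covered, and let $p$ and $q$ be facts of distinct players $j$ and $k$. Then $C_G(p\vee q)\to C_Gp\vee C_Gq$ is valid iff every path from $j$ to $k$ uses a hyperarc that includes $G$.
\end{corollary}
\begin{proof}
$(\Leftarrow)$ Let $X$ consist of $j$ and the players reachable from $j$ through hyperarcs that do not include $G$. Then $k\notin X$ and $G\subseteq\Mon(X)$, so Lemma~\ref{lem:splice} applies.

$(\Rightarrow)$ Suppose there is a path $j,A_1,\dots,A_r,k$ with $G\not\subseteq A_l$ for all $l$. Take a shortest one, so that its players and its hyperarcs are distinct. Let $A_l$ carry a bit $x_l$, and let all other hyperarcs carry a constant. Impose the local constraints that $x_1=1$ implies $p$, that $x_l\ge x_{l+1}$, and that $x_r=0$ implies $q$. Every solution satisfies $p\vee q$.

The solutions in which both facts are true are $\sim_G$-related, since the bits can be changed one at a time, each unnoticed by some member of $G$. When all bits are $0$ we can make $p$ false, unnoticed by a member of $G\setminus A_1$. When all are $1$ we can likewise make $q$ false. So the implication fails at a solution, and Lemma~\ref{lem:realize} applies to its negation.
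\end{proof}

The second concerns the effect of knowing $H$. As in \citet{AWZ}, an unknown hypergraph is modelled by the complete one, in which every group is a hyperarc.

\begin{corollary}\label{cor:known}
Let $H$ be connected and $|N|\ge3$. Then $H$ and the complete hypergraph validate the same formulas with only individual knowledge operators iff, for every player $i$, any two other players are joined by a path whose hyperarcs avoid $i$.
\end{corollary}
\begin{proof}
If the condition fails for $i$, then Corollary~\ref{cor:dist} with $G=\{i\}$ gives a formula valid for $H$ but not for the complete hypergraph.

Suppose that it holds. If $i$ monitors $X$, then $N\setminus\{i\}$ lies on one side of the cut, so $X$ is $\{i\}$ or $N\setminus\{i\}$. As $|N|\ge3$, we get $\Mon(X)=\{i\}$. Player $i$ monitors this cut in the complete hypergraph too, so $\AX$ is sound there. By Theorem~\ref{thm:complete}, every formula of $\Lang_H$ valid for $H$ is therefore valid for the complete hypergraph. The converse holds because every protocol on $H$ is also one on the complete hypergraph.
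\end{proof}

\section{Uncovered groups}\label{sec:uncovered}

We now fix an uncovered group $G$, so $N\notin H$, and use only $C_G$ and the operators $K_i$. By Lemma~\ref{lem:universal}, $C_G$ lets a formula impose an invariant on all states of a protocol.

The idea is as follows. We read a player's knowledge as a position on a circular dial, and use the invariant to keep the dials of the players close together. No message reaches everybody, so no dial can jump. Hence a view determines how many times the dial has gone round, although the dial itself shows only finitely many positions. Coupling two dials like gears doubles or halves this number. A chain of indistinguishable states then carries out a computation.

A \dfn{machine} has $d\ge1$ counters, finitely many locations including an initial one $q_0$, and finitely many instructions $I=(q,o_1,\dots,o_d,q')$. This instruction leads from the configuration $(q,n)$ to $(q',n')$, where $n,n'\in\NN^d$, if for each $k$ the condition in the table holds. The last row assigns a \dfn{gear} to each operation.
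\[
\begin{array}{c|ccccc}
o_k&\mathsf{keep}&\mathsf{inc}&\mathsf{dec}&\mathsf{zero}&\mathsf{guess}\\\hline
\text{condition}&n'_k=n_k&n'_k=n_k+1&n_k=n'_k+1&n_k=n'_k=0&\text{none}\\
(\alpha_k,\beta_k)&(1,1)&(2,1)&(1,2)&(1,1)&(0,0)
\end{array}
\]
Note that every step satisfies $\alpha_k2^{n_k}=\beta_k2^{n'_k}$. Computations start at $(q_0,0)$. A computation is \dfn{bounded} if it has finitely many distinct configurations.

\begin{fact}\label{fact:machines}
It is $\Sigma^1_1$-hard to decide whether a machine has an infinite computation, and $\Sigma^0_1$-hard to decide whether it has a bounded infinite computation.
\end{fact}
\begin{proof}
Deterministic counter machines compute all computable functions \citep{Minsky}. Whether a primitive recursive subtree of $\NN^{<\omega}$ has an infinite branch is $\Sigma^1_1$-complete \citep[Chapter~16]{Rogers}. A machine can guess the successive entries of a branch, check membership in the tree after each guess, and stop if the check fails.

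For the second claim, take a deterministic machine, add a counter that counts its steps, and add at the halting location a loop that keeps all counters. The new machine has a bounded infinite computation iff the old one halts.
\end{proof}

We first select the players who will do the work. Let $H_0\subseteq H$ be minimal among the connected hypergraphs on $N$. It has at least two hyperarcs, since $N\notin H$. Let $A$ and $B$ be two leaves of a spanning tree of its intersection graph, and put
\[
H^a=H_0\setminus\{B\},\quad H^b=H_0\setminus\{A\},\quad N^a=\textstyle\bigcup H^a,\quad N^b=\bigcup H^b .
\]
Both $H^a$ and $H^b$ have connected intersection graphs, and $N^a\cup N^b=N$. By minimality there are players $a\notin N^b$ and $b\notin N^a$. Each of $A$ and $B$ meets another hyperarc of $H_0$, so each contains a player of $N^a\cap N^b$. Fix a player $c\in N^a\cap N^b$. We call $a$ and $b$ the two \dfn{sides} and let $v$ range over them.

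Let $J$ be the set of players who are missed by some hyperarc of $H$ with at least two members. The hyperarcs $B$ and $A$ show that $a,b\in J$. We need two properties of $J$.
\begin{enumerate}[(J1)]
\item Every hyperarc misses some member of $J$.
\item For each $i\in J$ there are a hyperarc $D$ with $i\notin D$ and $|D|\ge2$, a player $j\in D$, and a side $v$ with $i,j\in N^v$.
\end{enumerate}
For (J1), a singleton misses $a$ or $b$, and any other hyperarc misses somebody, who is then in $J$. Property (J2) is clear if $i\in N^a\cap N^b$. If $i\notin N^b$ take $D=B$, and if $i\notin N^a$ take $D=A$.

Now fix a machine $\MM$. The \dfn{dial} is $Z=(\ZZ/600\ZZ)^d$. We measure distance around the circle of length $600$, and for vectors take the maximum over the coordinates. Two points are \dfn{near} if their distance is at most $12$.

Player $c$ has a fact $e$, and a mode fact for each location and each instruction. For a location or instruction $\mu$, a state is in \dfn{mode} $\mu$ if the fact for $\mu$ is the only true mode fact. In addition, each $j\in N^v$ has a fact $f_{j,v,r}$ for each $r\in Z$. Define
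\[
\theta_{v,r}=\bigvee_{j\in N^v}\ \bigvee_{j'\ne j}K_{j'}f_{j,v,r},
\qquad
\lambda_{i,r}=\bigvee_{v:\,i\in N^v}\hat K_i\theta_{v,r}.
\]
A state is \dfn{quiet} if all $\theta_{v,r}$ are false in it. Let $\Lambda_i$ be the set of all $r$ such that $\lambda_{i,r}$ holds. It depends only on the view of $i$, and serves as his approximate position on the dial. Let $\Fin_\mu$ say that the state is quiet, is in mode $\mu$, and satisfies $K_be$.

The formula $\Inv$ says that if the state is quiet, then the following conditions hold. Each is a finite Boolean combination of formulas already available.
\begin{enumerate}[(C1)]
\item $\Lambda_i\neq\emptyset$ for all $i\in J$.
\item If no mode fact is true, then all points of $\Lambda_a\cup\Lambda_b$ are near $0$.
\item If the mode is a location, then any two points of $\bigcup_{i\in J}\Lambda_i$ are near each other.
\item If the mode is an instruction, with gears $(\alpha_k,\beta_k)$, then $\alpha_kr_k-\beta_kr'_k$ is near $0$ for all $r\in\Lambda_a$, $r'\in\Lambda_b$ and $k\le d$.
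\item If $\Fin_\mu$ holds, then there are $\rho^a,\rho^b\in\{1,2,4,5\}^d$ such that for both sides $v$ all points of $\Lambda_v$ are near $100\rho^v$. Moreover, if $\mu$ is an instruction with $o_k=\mathsf{zero}$, then $\rho^a_k$ is odd.
\item For each location $q$ we have $\Fin_q\to\hat K_a\bigvee_I\Fin_I$, where $I$ ranges over the instructions that start at $q$. For each instruction $I$ that ends at $q'$ we have $\Fin_I\to\hat K_b\Fin_{q'}$.
\end{enumerate}
Finally, let
\[
\varphi_\MM=C_G\Inv\ \wedge\ \Fin_{q_0}\ \wedge\ \text{``all points of $\Lambda_a$ are near $(100,\dots,100)$''}.
\]
This formula is computable from $\MM$.

\begin{lemma}\label{lem:extract}
If $\varphi_\MM$ is satisfiable, then $\MM$ has an infinite computation. If it is finitely satisfiable, then $\MM$ has a bounded infinite computation.
\end{lemma}
\begin{proof}
Suppose $s_0\vDash\varphi_\MM$ in some protocol. By Lemma~\ref{lem:universal}, $\Inv$ holds at every state.

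Knowledge of a fact is never lost. Indeed, if $s'$ is a prefix of $s$ and $t\sim_js$, then $t$ has a prefix $t'\sim_js'$, with the same valuation as $t$. Hence prefixes of quiet states are quiet. States without messages are quiet too, since in them nobody knows a fact of another player.

For a quiet state $s$ and $i\in J$, let $\ell_i(s)$ be the first point of $\Lambda_i$ in a fixed ordering of $Z$. It exists by (C1) and depends only on the view of $i$. If $s$ has no messages, then $\ell_a(s)$ and $\ell_b(s)$ are near $0$. To see this, make all mode facts false, which neither $a$ nor $b$ notices, and apply (C2).

\smallskip\noindent
\emph{Winding numbers.} Call a view of $v\in\{a,b\}$ \dfn{smooth} if it occurs in a quiet state and the values of $\ell_v$ at its consecutive initial segments are at distance at most $24$. These values then lift uniquely to a sequence in $\ZZ^d$ that starts in $[-12,12]^d$ and changes by at most $24$ per coordinate in each step. Let $\tilde\ell_v$ be its last term. The \dfn{value} of the view is the integer vector obtained by rounding $\tilde\ell_v/100$.

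In a quiet state whose mode is a location, the views of $a$ and $b$ are smooth. For let $s'$ and $s''$ be consecutive prefixes. By (J1), some $i\in J$ has the same view in both. By (C3), both $\ell_v(s')$ and $\ell_v(s'')$ are near $\ell_i(s')=\ell_i(s'')$.

\smallskip\noindent
\emph{Gears.} Let $s\vDash\Fin_\mu$, and suppose the views of $a$ and $b$ in $s$ are smooth, with values $x$ and $y$. By (C5), $\tilde\ell_a$ and $\tilde\ell_b$ are within $12$ of $100x$ and $100y$, and $x\equiv\rho^a$ and $y\equiv\rho^b$ modulo $6$. In particular no coordinate of $x$ or $y$ is zero. Let $(\alpha_k,\beta_k)$ be the gears of $\mu$ if it is an instruction, and $(1,1)$ if it is a location. We claim that
\begin{equation}\label{eq:gear}
\alpha_kx_k=\beta_ky_k\qquad\text{for all }k.
\end{equation}
Follow the integer $\Delta=\alpha_k(\tilde\ell_a)_k-\beta_k(\tilde\ell_b)_k$ along the prefixes of $s$. They are quiet and in mode $\mu$, so by (C3) or (C4), $\Delta$ is always within $12$ of a multiple of $600$. Since $\alpha_k+\beta_k\le3$, initially $|\Delta|\le36$, and each message changes $\Delta$ by at most $72$. So $|\Delta|\le12$ throughout. At $s$ this gives $100\,|\alpha_kx_k-\beta_ky_k|\le12+36$, which proves \eqref{eq:gear}.

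\smallskip\noindent
\emph{The computation.} By (C6) there is an infinite chain
\[
s_0\sim_at_0\sim_bs_1\sim_at_1\sim_bs_2\sim_a\cdots
\]
with $s_m\vDash\Fin_{q_m}$ and $t_m\vDash\Fin_{I_m}$, where $I_m$ starts at $q_m$ and ends at $q_{m+1}$. In $s_m$ both views are smooth, and by \eqref{eq:gear} they have the same value $x^m$. So in $t_m$ both views are smooth as well, with values $x^m$ and $x^{m+1}$. These satisfy \eqref{eq:gear} for the gears of $I_m$.

Let $n^m_k$ be the exponent of $2$ in the non-zero integer $x^m_k$. Then \eqref{eq:gear} gives the required relation between $n^m_k$ and $n^{m+1}_k$ for $\mathsf{keep}$, $\mathsf{inc}$ and $\mathsf{dec}$. For $\mathsf{zero}$ it gives $x^m_k=x^{m+1}_k$, and this number is odd by (C5). For $\mathsf{guess}$ there is nothing to check. The last conjunct of $\varphi_\MM$ gives $x^0_k\equiv1\pmod 6$, so $n^0=0$.

Thus the configurations $(q_m,n^m)$ form an infinite computation. If the protocol is finite, there are finitely many views, so the computation is bounded.
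\end{proof}

For the converse we must make the sets $\Lambda_i$ go round the dial many times, although the facts never change. We do so by allowing any player to reveal a fact that names his current position, provided he then falls silent. In a quiet state nobody has done this, but each member of $J$ considers it possible that somebody has just done so.

\begin{lemma}\label{lem:build}
If $\MM$ has an infinite computation, then $\varphi_\MM$ is satisfiable. If it has a bounded infinite computation, then $\varphi_\MM$ is finitely satisfiable.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of configurations of the computation. For each $\gamma\in\Gamma$ choose an instruction $I(\gamma)$ that leads from $\gamma$ to some chosen $\gamma^+\in\Gamma$. For $\gamma=(q,n)$ put
\[
x(\gamma)=(2^{n_1},\dots,2^{n_d}),\quad T_\gamma=100\max_kx_k(\gamma),\quad
z_\gamma(t)=\Bigl\lfloor\frac{100\,t\,x(\gamma)}{T_\gamma}\Bigr\rfloor\bmod600 .
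\]
Then $z_\gamma(0)=0$, and $z_\gamma(t)$ and $z_\gamma(t+1)$ are at distance at most $1$.

\smallskip\noindent
\emph{Ticks.} For each side $v$ fix a tour of $H^v$ that starts and ends at $c$. For $0\le t\le T_\gamma$, the \dfn{tick} $(v,\gamma,t)$ is the sequence of messages that follows this tour once, the $l$-th message having content $(v,\gamma,t,l)$. Its \dfn{time} is $t/T_\gamma$. Every member of $N^v$ sends a message in it, and nobody else receives one.

The \dfn{run} $(\gamma_a,\gamma_b)$ consists of all ticks $(a,\gamma_a,t)$ and $(b,\gamma_b,t)$ in order of time, with side $a$ first in case of a tie. So it starts with $(a,\gamma_a,0)$ and ends with $(b,\gamma_b,T_{\gamma_b})$.

In mode $q$, player $c$ may begin any run $(\gamma,\gamma)$ such that $\gamma\in\Gamma$ has location $q$. In mode $I$ he may begin any run $(\gamma,\gamma^+)$ with $I(\gamma)=I$. He begins at most one run, and none if the state is in no mode. The mode and his first message determine the run. Message $l+1$ of a tick may be sent by its designated sender when the last tick message in his view is message $l$ of that tick. When the last tick message in the view of $c$ completes a tick, $c$ may start the next one, but he may start the last tick of the run only if $e$ is true. So in every state the tick messages form an initial segment of a run.

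\smallskip\noindent
\emph{Signals.} Let $j\in N^v$. If the last tick message of side $v$ in his view belongs to $(v,\gamma,t)$, then his \dfn{$v$-stage} is $t$ and his \dfn{$v$-reading} is $z_\gamma(t)$. If he has seen no such message, both are $0$.

Whenever his $v$-reading is $r$ and $f_{j,v,r}$ is true, $j$ may send this fact as a \dfn{signal} to any hyperarc of $H$ that contains him and at least one other player. A player who has sent a signal may not send anything afterwards. Signals have no effect on the permissions of the other players. This completes the protocol. It is finite if $\Gamma$ is finite.

A player $j'\ne j$ knows $f_{j,v,r}$ iff he has received it as a signal. For if he has not, we can delete that signal, if present, and make the fact false without changing his view. So $\theta_{v,r}$ holds iff some signal $f_{j,v,r}$ has been sent, and the quiet states are those without signals.

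Similarly, in a quiet state $K_be$ holds iff $b$ has received a message of the last tick of the run. Such a message is recognizable from its content and occurs only if $e$ is true. If he has received none, we can delete the messages of that tick and make $e$ false.

\smallskip\noindent
\emph{Positions.} Consider any state and side $v$. Let $t^*$ be the number of the last tick of side $v$ that has begun, or $0$ if there is none. Since every member of $N^v$ sends in every tick of side $v$, each has $v$-stage $t^*$ or $t^*-1$. Moreover, if $j$ sent a signal $f_{j,v,r}$ at $v$-stage $t$, then he sends nothing in tick $t+1$ of that side, so that tick is never completed. Hence also $t\in\{t^*,t^*-1\}$.

So in a state satisfying $\theta_{v,r}$, the $v$-reading of every $i\in N^v$ is within $1$ of $r$. His reading depends only on his view. Therefore, for $i\in N^v$,
\begin{equation}\label{eq:reading}
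\hat K_i\theta_{v,r}\text{ implies that $r$ is within $1$ of the $v$-reading of $i$.}
\end{equation}
Suppose now that the run $(\gamma_a,\gamma_b)$ has begun, and let $\xi$ be the time of the last tick begun on either side. Then $t^*\le\xi T_{\gamma_v}\le t^*+1$, so every $v$-stage is within $2$ of $\xi T_{\gamma_v}$. Allowing for rounding and for \eqref{eq:reading}, we obtain for $i\in N^v$ that
\begin{equation}\label{eq:position}
\hat K_i\theta_{v,r}\text{ implies that $r$ is within $4$ of }100\,\xi\,x(\gamma_v)\text{ modulo }600.
\end{equation}

\smallskip\noindent
\emph{The invariant.} Consider a quiet state. For (C1), take $D$, $j$ and $v$ as in (J2), and let $r$ be the $v$-reading of $j$. Make $f_{j,v,r}$ true and let $j$ signal it to $D$. Player $i$ notices neither change, so $r\in\Lambda_i$.

If no run has begun, then all readings are $0$, and (C2)--(C4) follow from \eqref{eq:reading}. If a run has begun, then (C2) is vacuous. In a location mode $\gamma_a=\gamma_b$, so \eqref{eq:position} gives (C3). In an instruction mode $\alpha_kx_k(\gamma_a)=\beta_kx_k(\gamma_b)$, so \eqref{eq:position} gives (C4), as $4(\alpha_k+\beta_k)\le12$.

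If $\Fin_\mu$ holds, then the last tick has begun, so $\xi=1$. By \eqref{eq:position}, condition (C5) holds with $\rho^v=x(\gamma_v)\bmod6$.

For (C6), suppose first that $\Fin_q$ holds, with run $(\gamma,\gamma)$. All ticks of side $a$ are complete. Change the mode to $I(\gamma)$ and replace the messages by the whole run $(\gamma,\gamma^+)$. Since $a\notin N^b$, his view is unchanged, and the new state satisfies $\Fin_{I(\gamma)}$. Suppose next that $\Fin_I$ holds, with run $(\gamma,\gamma^+)$. Change the mode to the location $q'$ of $\gamma^+$, and replace the messages by the run $(\gamma^+,\gamma^+)$, stopped at the same point of its last tick. Since $b\notin N^a$, his view is unchanged, and the new state satisfies $\Fin_{q'}$.

So $\Inv$ holds everywhere. For $\gamma_0=(q_0,0)$, the whole run $(\gamma_0,\gamma_0)$ in mode $q_0$, with $e$ true, gives a state satisfying $\varphi_\MM$.
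\end{proof}

\begin{theorem}\label{thm:hard}
Let $H$ be connected, and let $\GG$ contain all singletons and some uncovered group. Then validity for $\Lang(\GG)$ is $\Pi^1_1$-complete and finite validity is $\Pi^0_1$-complete.
\end{theorem}
\begin{proof}
Hardness follows from Fact~\ref{fact:machines} and Lemmas~\ref{lem:extract} and~\ref{lem:build}.

A protocol can be coded by a set of natural numbers. So can an assignment of truth values to the subformulas of a formula at all its states. That this assignment obeys the semantic clauses and makes the formula true somewhere is an arithmetical condition. So satisfiability is in $\Sigma^1_1$.

A finite protocol has the same states as the protocol given by a finite table of views and permitted messages. Conversely, every such table has a finite, computable set of states, since no entry can be used twice in one state. Enumerating the tables and evaluating the formula shows that finite satisfiability is in $\Sigma^0_1$.
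\end{proof}

\section{Conclusions and related work}\label{sec:conclusions}

We have determined, for every connected interaction structure, which common knowledge operators can be added to individual knowledge without losing axiomatizability over all protocols. They are exactly those of the groups that can attain common knowledge.

The impossibility results of \citet{CM} and \citet{HM}, and their counterparts for hypergraphs in \citet{AWZ}, say that common knowledge cannot be gained without a simultaneous event. This might suggest that the corresponding operator is logically trivial. Our proof turns the same lack of simultaneity into the source of hardness. It makes the operator range over the whole protocol, and it forces the dials to move gradually. Note that Theorem~\ref{thm:hard} concerns validity over all protocols. It does not apply to truth under telling or forwarding as defined by \citet{AWZ}, where the model is finite once the facts are.

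The closest predecessors of Section~\ref{sec:covered} concern graphs. \citet{PP} gave a decidable logic of communication graphs and noted a principle that depends on the topology, but did not axiomatize a given topology. \citet{KN} did so for chains, with a Disjunction axiom and a Gateway axiom, and \citet{NT} for arbitrary connected graphs. Our axiom (A5) is a version of the Disjunction axiom, and our local systems adapt their notion of protocol to hypergraphs. Their operators describe an eavesdropper on a single channel, their runs are static assignments of values, and their language has no common knowledge. Here a player observes many hyperarcs, a cut may be crossed by many of them, and states arise by sending messages. Their completeness proof for graphs uses network flows, while ours rests on Lemma~\ref{lem:tree}.

\citet{FHV} showed that assumptions about a distributed system can force axioms beyond S5. \citet{LMR} gave a complete and decidable logic of individual knowledge for systems with independent initial states in which every broadcast goes to everybody. \citet{PK} studied which levels of knowledge of a single formula can be produced by asynchronous messages and by synchronous broadcasts. Our question concerns arbitrary formulas and a prescribed hypergraph.

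Common knowledge and perfect recall are known to cause undecidability in other settings. \citet{HV} proved $\Pi^1_1$-hardness of validity in the presence of temporal operators, and \citet{Meyden} proved undecidability of model checking in a given finite environment. Our language has no temporal operators, its atoms never change their truth values, and no environment is part of the input. Over arbitrary S5 models this language is decidable \citep{FHMV}.

Several of our tools are borrowed. The canonical model and the elimination of types are standard \citep{FHMV}. Obtaining finite models from Theorem~\ref{thm:HL} is in the spirit of the use of extension theorems for guarded logic by \citet{Graedel}. Coding counters as exponents is due to \citet{Minsky}. Homotopy of loops was used by \citet{GK} to prove a different undecidability result, about wait-free tasks.

\section{Extensions}\label{sec:extensions}

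We end with some questions that our results leave open.
\begin{itemize}
\item For covered groups we have a doubly exponential upper bound but no matching lower bound. The exact complexity may depend on the monitored cuts of $H$.

\item We assumed that $H$ is connected. Otherwise the knowledge of a single player ranges over all states of the other components, so the classification may well be different.

\item Lemmas~\ref{lem:splice} and~\ref{lem:extract} use the order of the messages in a view. One could study arbitrary protocols for players who remember only the set of messages they received.

\item Both the number of facts and the nesting depth of formulas could be restricted. The formulas $\varphi_\MM$ have bounded depth, and it would be interesting to find the least depth at which undecidability sets in.
\end{itemize}

\end{document}
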